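# A Sharp Convexity Threshold for the Mixed-Integer Split Closure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dadush, Dey and Vielma proved that finitely many disjunctions define the split closure of a strictly convex body when all variables are integer. We study how far this extends to $n\ge 2$ integer and $d$ continuous variables. It fails for a Euclidean ball in $\mathbb R^2\times\mathbb R$, because of an irrational tangency at a feasible point. For strictly convex bodies without such tangencies, it holds if $d\le 1$, if the body is smooth, or if the modulus of convexity is not $O(\varepsilon^{2+1/(n-1)})$. For all $n,d\ge2$ we construct a body showing that this threshold is exact. The split closures in our counterexamples are not even semialgebraic, although the bodies are conic quadratic representable. One of these bodies is an intersection of three rational ellipsoids.

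*Keywords:* Split Closure, Mixed-Integer Convex Programming, Modulus of Convexity, Diophantine Approximation

## 1. Introduction

Split cuts are a principal tool for strengthening relaxations of integer programs, in part because they apply equally well when some variables are continuous. The basic structural result about them, due to Cook, Kannan and Schrijver [5], is that the split closure of a rational polyhedron is determined by finitely many disjunctions. It holds with any number of continuous variables. In this paper we show that for strictly convex relaxations, continuous variables change the answer.

We work in $\mathbb R^n\times\mathbb R^d$ and write $x(z)\in\mathbb R^n$ and $y(z)\in\mathbb R^d$ for the two parts of a point $z$. Only $x(z)$ is required to be integer. We identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$, so $\langle\pi,z\rangle=\langle \pi,x(z)\rangle$ for $\pi\in\mathbb R^n$. All norms are Euclidean. For a compact convex set $C$ and $(\pi,\pi_0)\in\mathbb R^n\times\mathbb R$, let
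$$C^{\pi,\pi_0}:=\operatorname{conv}\{z\in C:\ \langle\pi,z\rangle\le\pi_0\ \text{ or }\ \langle\pi,z\rangle\ge\pi_0+1\}.$$

**Definition 1.1.** *The split closure $SC(C)$ is the intersection of the sets $C^{\pi,\pi_0}$ over all $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$. It is* finitely defined *if finitely many of these sets have the same intersection.*

Dadush, Dey and Vielma [8] proved that the split closure of a strictly convex body is finitely defined when $d=0$. They deduced that it is conic quadratic representable whenever the body is, meaning that it is the projection of a set given by finitely many second-order cone constraints. Their theorem is sometimes quoted in settings that allow continuous variables, for instance as background in [6, Section 3.1]. Its proof, however, places the split closure inside the Chvátal–Gomory closure, a polytope that meets the boundary of the body in finitely many points [7]. With continuous variables, the mixed-integer hull itself can share curved pieces of that boundary.

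Other related work does not decide the question. Finiteness is known for more general closures of rational polyhedra [1], and for the pure integer Chvátal–Gomory closure of every compact convex set [9]. Individual split cuts for quadratic sets are computed in [8, 12]. Cornuéjols and Patil [6] show that the mixed-integer split closure of a convex set commutes with passing to a face. Bhardwaj and Narayanan [3] give rational tetrahedra with $n=2$ and $d=1$ whose split closures have exponentially many facets in the input length.

If $n=1$, the disjunctions with $\pi=1$ dominate all others. **We therefore assume $n\ge2$ throughout.** Our results need two definitions.

**Definition 1.2.** *A* strictly convex body *is a full-dimensional compact convex set $C$ whose boundary contains no segment. It is* smooth *if it has only one supporting hyperplane at each boundary point. The* depth *of $z\in C$ is $\rho(z):=\operatorname{dist}(z,\operatorname{bd}(C))$, and the* modulus of convexity *of $C$ is*
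$$\delta_C(\varepsilon):=\min\left\{\rho\left(\tfrac{a+b}{2}\right):\ a,b\in C,\ \|a-b\|\ge\varepsilon\right\}>0,\qquad 0<\varepsilon\le\operatorname{diam}(C).$$

**Definition 1.3.** *Let $C$ be a strictly convex body and $P:=x(C)$ its projection onto the integer variables. A point $z^*\in C$ is an* irrational tangency *if*

- *$x(z^*)\in\mathbb Z^n\cap\operatorname{bd}(P)$,*
- *no rational hyperplane supports $P$ at $x(z^*)$, and*
- *the tangent cone $\operatorname{cl}\operatorname{cone}(C-z^*)$ contains a vector $v\ne0$ with $x(v)=0$.*

The first theorem shows that irrational tangencies obstruct finiteness, and that for three large classes of bodies nothing else does.

**Theorem 1.4.** *Let $C\subseteq\mathbb R^n\times\mathbb R^d$ be a strictly convex body.*

1. *If $C$ has an irrational tangency and $SC(C)$ is full-dimensional, then $SC(C)$ is not finitely defined.*
2. *If $C$ has no irrational tangency, then $SC(C)$ is finitely defined in each of the following cases:*
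   - (a) $d\le1$;
   - (b) *$C$ is smooth;*
   - (c) $\limsup_{\varepsilon\to0}\ \delta_C(\varepsilon)/\varepsilon^{2+1/(n-1)}=\infty$.

There are no irrational tangencies when $d=0$, so case (a) recovers the theorem of [8] for strictly convex bodies. Case (c) includes every full-dimensional intersection of finitely many ellipsoids, since its modulus is at least a constant times $\varepsilon^2$.

Our main construction shows that neither (a) nor (c) can be relaxed.

**Theorem 1.5.** *For all $n\ge2$ and $d\ge2$ there is a conic quadratic representable strictly convex body $C\subseteq\mathbb R^n\times\mathbb R^d$ such that*

1. *$\delta_C(\varepsilon)\ge c\,\varepsilon^{2+1/(n-1)}$ for some $c>0$ and all $0<\varepsilon\le\operatorname{diam}(C)$;*
2. *the boundary of $x(C)$ contains no integer point, so $C$ has no irrational tangency;*
3. *$SC(C)$ is full-dimensional and is not finitely defined.*

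Thus, for $n,d\ge 2$ and bodies without irrational tangencies, a lower bound $\delta_C=\Omega(\omega)$ guarantees finiteness if and only if $\omega(\varepsilon)$ is not $O(\varepsilon^{2+1/(n-1)})$. With two integer variables, for example, a modulus of order $\varepsilon^3\log(1/\varepsilon)$ is enough and one of order $\varepsilon^3$ is not.

An infinite family of cuts could conceivably have a finite description of another kind. The next theorem excludes this for our examples.

**Theorem 1.6.** *Let $C$ be a semialgebraic strictly convex body such that $SC(C)$ is full-dimensional. Then $SC(C)$ is semialgebraic if and only if it is finitely defined.*

Projections of semialgebraic sets are semialgebraic. Hence the closures in Theorem 1.5 have no conic quadratic or semidefinite representation, even with auxiliary variables.

**Corollary 1.7.** *Let $d\ge1$ and let $C$ be a smooth strictly convex body such that $SC(C)$ is full-dimensional. Then $SC(C)$ is finitely defined if and only if the supporting hyperplane of $x(C)$ at each of its integer boundary points is rational.*

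This follows from Theorem 1.4, because at a point lying over $\operatorname{bd}(x(C))$ the tangent cone of a smooth body is a halfspace containing $\{0\}\times\mathbb R^d$.

## 2. Proof of Theorem 1.4

Let $C$ be a strictly convex body, $\Delta$ its diameter, $P=x(C)$, and $M=C\cap(\mathbb Z^n\times\mathbb R^d)$. Clearly $M\subseteq SC(C)$. We write $B(z,r)$ for the closed ball of radius $r$ about $z$.

Let $SC_N(C)$ be the intersection of the sets $C^{\pi,\pi_0}$ over integer pairs with $\|\pi\|\le N$. For each $\pi$, only finitely many integers $\pi_0$ give $C^{\pi,\pi_0}\neq C$. So $SC(C)$ is finitely defined exactly when it equals $SC_N(C)$ for some $N$.

A segment joining the two sides of a disjunction crosses both of its hyperplanes. Therefore, if $\tau:=\langle\pi,z\rangle-\pi_0\in(0,1)$, then $z\in C^{\pi,\pi_0}$ if and only if
$$z=(1-\tau)a+\tau b\quad\text{for some }a,b\in C\text{ with }\langle\pi,a\rangle=\pi_0,\ \langle\pi,b\rangle=\pi_0+1.\tag{1}$$
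We also use two elementary properties of the depth. It is concave on $C$, and every affine function $\ell$ that is nonnegative on $C$ satisfies
$$\ell(z)\ge\|\nabla\ell\|\,\rho(z)\qquad\text{for all } z\in C.\tag{2}$$

We begin with three lemmas. Part 1 of the first is essentially [8, Lemma 2.5].

**Lemma 2.1.**

1. *If $z\in C$, $\pi\ne0$ and $\rho(z)\ge1/\|\pi\|$, then $z\in C^{\pi,\pi_0}$ for every $\pi_0$.*
2. *There is $c>0$ such that $\rho(z)\ge c\operatorname{dist}(x(z),\mathbb Z^n)$ for all $z\in SC_1(C)$.*

*Proof.* 1. The points $z\pm\pi/\|\pi\|^2$ belong to $C$. If $z$ violates the disjunction, they satisfy its two sides.

2. Suppose $x(z)\notin\mathbb Z^n$, and choose $i\le n$ with $\operatorname{dist}(z_i,\mathbb Z)\ge\operatorname{dist}(x(z),\mathbb Z^n)/\sqrt n$. Apply (1) with $\pi$ the $i$th unit vector and $\pi_0=\lfloor z_i\rfloor$. Then $\|a-b\|\ge1$, so concavity gives
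$$\rho(z)\ge2\min\{\tau,1-\tau\}\,\rho\left(\tfrac{a+b}2\right)\ge2\,\delta_C(1)\operatorname{dist}(z_i,\mathbb Z).\qquad\square$$

Approximating an irrational normal by integer vectors is also a key step in the work on Chvátal–Gomory closures [7, 9]. Here we need the rate of approximation.

**Lemma 2.2.** *Let $\theta\in\mathbb R^n$ be a unit vector and let $Q\ge(2\sqrt n)^{n-1}$ be real. There is a nonzero $\pi\in\mathbb Z^n$ of the form $\pi=\mu\theta+\xi$ with*
$$1\le\mu\le\sqrt n\,Q,\qquad\|\xi\|\le\sqrt n\,Q^{-1/(n-1)}\le\tfrac12,\qquad\|\pi\|\le2\mu.$$

*Proof.* Dirichlet's theorem [14, Chapter II] states that for any $n-1$ real numbers and any real $Q>1$, there is an integer $1\le q\le Q$ whose product with each number is within $Q^{-1/(n-1)}$ of an integer. Choose $i$ with $|\theta_i|\ge1/\sqrt n$ and apply this to the numbers $\theta_j/|\theta_i|$, $j\ne i$. Let $\mu=q/|\theta_i|$ and let $\pi$ be an integer vector nearest to $\mu\theta$. □

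The last lemma is a variant of the fact that, for normed spaces, $\delta(\varepsilon)/\varepsilon^2$ is nondecreasing up to a constant factor [11].

**Lemma 2.3.** *Suppose $0\in C$ and $\nu$ is a unit vector with $\langle\nu,z\rangle\ge0$ on $C$. Let $b\in C$ and $s=\operatorname{dist}(b,\mathbb R\nu)$. If $0<\varepsilon\le s$, then $\langle\nu,b\rangle\ge s^2\delta_C(\varepsilon)/(2\varepsilon^2)$.*

*Proof.* Let $b'=b-\langle\nu,b\rangle\nu$ and $j=\lfloor2s/\varepsilon\rfloor\ge\max\{2,s/\varepsilon\}$. For $0\le i\le j$ define
$$\varphi_i=\min\{t:\ (i/j)b'+t\nu\in C\},\qquad z^i=(i/j)b'+\varphi_i\nu\in\operatorname{bd}(C).$$
The minimum exists because $(i/j)b\in C$. We have $\varphi_0=0$, $\varphi_1\ge0$ and $\varphi_j\le\langle\nu,b\rangle$.

For $0<i<j$, the points $z^{i-1}$ and $z^{i+1}$ are at least $2s/j\ge\varepsilon$ apart. Their midpoint therefore has distance at least $\delta_C(\varepsilon)$ from $z^i$. This says that $\varphi_{i+1}-2\varphi_i+\varphi_{i-1}\ge2\delta_C(\varepsilon)$. Summing twice gives $\varphi_j\ge j(j-1)\delta_C(\varepsilon)\ge j^2\delta_C(\varepsilon)/2$. □

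*Proof of Theorem 1.4, part 1.* Translations by vectors of $\mathbb Z^n\times\mathbb R^d$ permute the disjunctions, so we may assume that the irrational tangency is $0$. The set $\{z\in C:x(z)=0\}$ lies in a supporting hyperplane of $C$, and hence equals $\{0\}$. Suppose that $SC(C)=SC_N(C)$, and let $B(o,r)\subseteq SC(C)$ with $r>0$.

We first show, by a standard error bound argument (cf. [13]), that there is $L>0$ with
$$\operatorname{dist}(z,SC(C))\le L\|x(z)\|\qquad\text{for all }z\in C.\tag{3}$$
No rational hyperplane supports $P$ at $0$. Hence there is $h>0$ such that, for every integer $\pi$ with $0<\|\pi\|\le N$, the function $\langle\pi,\cdot\rangle$ takes both values $h$ and $-h$ on $C$.

Let $z\in C\setminus\{0\}$. Moving from $z$ toward one of these two points, we reach $C\cap\{\langle\pi,\cdot\rangle=0\}$ within distance $t:=\Delta N\|x(z)\|/h$. So there is $g$ with $\|g\|\le t$ and $z+g\in C^{\pi,\pi_0}$ for every integer $\pi_0$. Then
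$$\frac{rz+to}{r+t}=\frac{r(z+g)+t(o-rg/t)}{r+t}\in C^{\pi,\pi_0}.$$
The point on the left does not depend on $(\pi,\pi_0)$, so it belongs to $SC(C)$. Its distance from $z$ is at most $t\Delta/r$, which proves (3).

Let $K=L+2(L+1)\Delta$. Choose first $Q\ge(2\sqrt n)^{n-1}$ large, and then $\varepsilon>0$ small, so that
$$(K+1)\sqrt n\,Q^{-1/(n-1)}+\varepsilon K\sqrt n\,Q<1.\tag{4}$$
By the condition on the tangent cone, some $z^0\in C$ satisfies $\|x(z^0)\|<\varepsilon\|z^0\|$. As in Ekeland's variational principle [10], let $\bar z$ minimize $\|x(z)\|+\varepsilon\|z-z^0\|$ over $C$. The objective is smaller at $z^0$ than at $0$, so $\bar z\ne0$. Thus $s:=\|x(\bar z)\|$ satisfies $0<s<\varepsilon\Delta$.

Minimality gives $\|x(z)\|\ge s-\varepsilon\|z-\bar z\|$ on $C$. Put $\theta=x(\bar z)/s$. Differentiating this inequality at $\bar z$ along segments of $C$ yields
$$\langle\theta,z\rangle\ge s-\varepsilon\|z-\bar z\|\qquad\text{for all }z\in C.\tag{5}$$

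Take $\pi=\mu\theta+\xi$ from Lemma 2.2. By (3) there is $z\in SC(C)$ with $\|z-\bar z\|\le Ls$. Then
$$|\langle\pi,z\rangle|\le2\mu(L+1)s\le\varepsilon K\sqrt n\,Q<1.$$
So there is $a\in C$ with $\langle\pi,a\rangle=0$ and $\|a-z\|\le|\langle\pi,z\rangle|\Delta$: take $a=z$ if $\langle\pi,z\rangle=0$, and otherwise apply (1) to $(\pi,0)$ or $(-\pi,0)$. It follows that $\|a-\bar z\|\le K\mu s$ and $\|x(a)\|\le(K+1)\mu s$. Since $\langle\theta,a\rangle=-\langle\xi,x(a)\rangle/\mu$, inequality (5) gives
$$s\le\langle\theta,a\rangle+\varepsilon\|a-\bar z\|\le\big((K+1)\|\xi\|+\varepsilon K\mu\big)s.$$
This contradicts (4). □

*Proof of Theorem 1.4, part 2.* Suppose that $C$ has no irrational tangency and that $SC(C)$ is not finitely defined. We show that (a), (b) and (c) all fail.

For $k\ge1$ choose $z_k\in SC_k(C)\setminus SC(C)$, and let $C_k=\{z\in C:\rho(z)\ge1/k\}$. Some disjunction with $\|\pi\|>k$ cuts off $z_k$. By Lemma 2.1 it cuts off no point of $C_k$, so
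$$z_k\notin\operatorname{conv}(M\cup C_k).\tag{6}$$
In particular $\rho(z_k)\to0$. Passing to a subsequence, as we will do several times, $z_k$ converges to a boundary point of $C$. By Lemma 2.1 this point is in $M$, so we may assume that it is $0$. Writing $x_k=x(z_k)$, we have for large $k$
$$\rho(z_k)\ge c\|x_k\|>0.\tag{7}$$

*Step 1: $0\in\operatorname{int}(P)$.* Suppose that $0\in\operatorname{bd}(P)$, and let $R=\operatorname{cl}\operatorname{cone}(C)$. We claim that $\|z_k\|\le L\|x_k\|$ for some $L$ and all large $k$.

If $R$ contains no nonzero $v$ with $x(v)=0$, the claim follows from compactness of the unit sphere. Otherwise, since $0$ is not an irrational tangency, some nonzero integer $\pi$ satisfies $\langle\pi,z\rangle\ge0$ on $C$. By strict convexity, equality holds only at $0$. For large $k$, (1) then gives $z_k=\langle\pi,x_k\rangle b$ with $b\in C$, and the claim holds with $L=\Delta\|\pi\|$.

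Let $z_k/\|z_k\|\to v$. By (7) and the claim, $B(z_k/\|z_k\|,c/L)\subseteq R$, so $v\in\operatorname{int}(R)$. The interior of $R$ consists of the positive multiples of points of $\operatorname{int}(C)$. Hence $sv\in\operatorname{int}(C)$ for some $s>0$. For large $k$, the point $z_k$ lies between $0\in M$ and $sz_k/\|z_k\|\in C_k$, contradicting (6).

*Step 2: (a) and (b) fail.* By (6) there is an affine function $\ell_k$, with unit gradient $\nu_k$, that is nonnegative on $M\cup C_k$ and negative at $z_k$. Then $0\le\ell_k(0)\le\|z_k\|$, so we may assume that $\ell_k\to\langle\nu,\cdot\rangle$ for a unit vector $\nu$. The limit is nonnegative on $\operatorname{int}(C)$, and hence on $C$. Step 1 now implies $y(\nu)\ne0$. In particular $d\ge1$.

The functions $x\mapsto\min\{\ell_k(z):z\in C,\ x(z)=x\}$ are convex and uniformly bounded on $P$, and they are nonnegative at $0$. By Step 1 they have uniformly bounded subgradients $-\theta_k\in\mathbb R^n$ at $0$. These satisfy
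$$\ell_k(z)+\langle\theta_k,z\rangle\ge0\qquad\text{for all }z\in C.\tag{8}$$
If $d=1$ we make a different choice. Let $\lambda_k=y(\nu_k)/y(\nu)\to1$ and $\theta_k=\lambda_k\nu-\nu_k\in\mathbb R^n$. The left side of (8) is then $\lambda_k\langle\nu,z\rangle+\ell_k(0)$, so (8) holds for large $k$, and moreover $\theta_k\to0$.

In either case we may assume that $\theta_k\to\bar\theta$ and $x_k/\|x_k\|\to u$. By (2), (7) and (8),
$$\langle\theta_k,x_k\rangle>\ell_k(z_k)+\langle\theta_k,z_k\rangle\ge c\,\|y(\nu_k)\|\,\|x_k\|.$$
Therefore $\langle\bar\theta,u\rangle>0$. In particular $\bar\theta\ne0$, which excludes $d=1$.

By the limit of (8), both $\nu$ and $\nu+\bar\theta$ are inner normals of $C$ at $0$. They are distinct and have the same nonzero continuous part, so they are not parallel. Thus $C$ is not smooth.

*Step 3: (c) fails.* Let $\theta=\bar\theta/\|\bar\theta\|$ and $\gamma=\langle\theta,u\rangle>0$. Given a large $Q$, take $\pi=\mu\theta+\xi$ from Lemma 2.2. Then $\langle\pi,u\rangle\ge\mu\gamma-\|\xi\|\ge\mu\gamma/2$.

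For large $k$ we have $\tau_k:=\langle\pi,z_k\rangle\in(0,1)$ and $z_k\in C^{\pi,0}$. Write $z_k=(1-\tau_k)a_k+\tau_kb_k$ as in (1). Along a subsequence $b_k\to b\in C$. Since $\langle\pi,b\rangle=1$,
$$\|b\|\ge\frac1{2\mu}\ge\frac1{2\sqrt n\,Q}.\tag{9}$$

Let $\eta_k=\big\|\theta_k-\|\bar\theta\|\pi/\mu\big\|$, so that $\eta_k\to\|\bar\theta\|\|\xi\|/\mu$. From (8) and $\langle\pi,a_k\rangle=0$ we get $\ell_k(a_k)\ge-\eta_k\|x(a_k)\|$. Also $(1-\tau_k)\|x(a_k)\|\le\|x_k\|+\tau_k\|b_k\|$. Consequently
$$0>\ell_k(z_k)\ge\tau_k\ell_k(b_k)-\eta_k\big(\|x_k\|+\tau_k\|b_k\|\big).$$
Divide by $\tau_k$, let $k\to\infty$, and use $1/\mu\le2\|b\|$ twice. This gives
$$\langle\nu,b\rangle\le\frac{\|\bar\theta\|\,\|\xi\|}{\mu}\left(\frac{2}{\mu\gamma}+\|b\|\right)\le K\,Q^{-1/(n-1)}\|b\|^2,\tag{10}$$
where $K=2\sqrt n\,\|\bar\theta\|(1+4/\gamma)$ does not depend on $Q$.

Since $\|b\|\le\Delta$, for large $Q$ we have $\langle\nu,b\rangle\le\|b\|/2$, and hence $\operatorname{dist}(b,\mathbb R\nu)\ge\|b\|/2$. By (9), Lemma 2.3 applies with $\varepsilon=1/(4\sqrt n\,Q)$. Together with (10) it gives
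$$\delta_C(\varepsilon)\le8K\varepsilon^2Q^{-1/(n-1)}=8K(4\sqrt n)^{1/(n-1)}\,\varepsilon^{2+1/(n-1)}.$$
This holds for every sufficiently large real $Q$, and so for every sufficiently small $\varepsilon$. Thus (c) fails. □

## 3. Proof of Theorem 1.5

The preceding proof indicates what a counterexample needs: a nonsmooth feasible point at which the difference of two normals points in a direction where Lemma 2.2 cannot be improved. Let $\alpha=2^{1/n}$, and let $\theta$ be the unit vector in the direction of $(1,\alpha,\dots,\alpha^{n-1})$. The next lemma is the classical norm argument for badly approximable vectors, which goes back to Perron (see [14, Chapter II]).

**Lemma 3.1.** *Every nonzero $\pi\in\mathbb Z^n$ satisfies $\langle\pi,\theta\rangle\ne0$ and $\operatorname{dist}(\pi,\mathbb R\theta)\ge\|\pi\|^{-1/(n-1)}/(4n)$.*

*Proof.* The first claim holds because $X^n-2$ is irreducible over $\mathbb Q$. Let $\zeta$ be a primitive $n$th root of unity, and define $L_k(x)=\sum_{j=1}^nx_j(\zeta^k\alpha)^{n-j}$ for $0\le k<n$. Then $|L_k(x)|\le2\sqrt n\|x\|$, and $L_k(\theta)=0$ for $k\ne0$. The product of the numbers $L_k(\pi)$ is the norm of the nonzero algebraic integer $L_0(\pi)$. Hence
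$$1\le\prod_k|L_k(\pi)|\le(2\sqrt n)^n\,\|\pi\|\operatorname{dist}(\pi,\mathbb R\theta)^{n-1}.$$
The lemma follows because $n/(n-1)\le2$. □

Let $p=2+1/(n-1)\in(2,3]$. Write points as $z=(x,v,w)\in\mathbb R^n\times\mathbb R^{d-1}\times\mathbb R$, and let $e_i$ denote unit coordinate vectors. For $\frac1{120n}\le\kappa\le\frac1{60n}$ define
$$g(z)=\max\{\langle\theta,x\rangle,\ \|v\|^2\}+\kappa\|z\|^p-w,\qquad C(\kappa)=\{z:\ g(z)\le0\}.\tag{11}$$

**Lemma 3.2.** *The set $C(\kappa)$ is a conic quadratic representable strictly convex body. Its modulus of convexity is at least a positive constant times $\varepsilon^p$, and its split closure is full-dimensional. For all but finitely many $\kappa$, the boundary of $x(C(\kappa))$ contains no integer point.*

*Proof.* The set is closed and convex. It is bounded because its points satisfy $\kappa\|z\|^p\le w\le\|z\|$. It is conic quadratic representable because $p$ is rational [2].

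The function $g$ is negative at $(0,0,2)$ and at $(e_i,0,2)$ for $i\le n$. So the body has an interior point over each of $n+1$ affinely independent integer points. Hence its mixed-integer hull, and with it the split closure, is full-dimensional.

Since $p\ge2$, the parallelogram law gives Clarkson's inequality
$$\left\|\tfrac{a+b}2\right\|^p+\left\|\tfrac{a-b}2\right\|^p\le\left(\tfrac{\|a\|^2+\|b\|^2}2\right)^{p/2}\le\tfrac{\|a\|^p+\|b\|^p}2.$$
Thus $g(\frac{a+b}2)\le-\kappa\|\frac{a-b}2\|^p$ for $a,b\in C(\kappa)$. As $g$ is Lipschitz on $C(\kappa)$ and vanishes on its boundary, this proves strict convexity and the bound on the modulus.

If $\kappa'<\kappa$, every nonzero point of $C(\kappa)$ is interior to $C(\kappa')$. The origin has the same projection as $(0,0,2)$, so $x(C(\kappa))\subseteq\operatorname{int}(x(C(\kappa')))$. An integer point therefore lies on the boundary of $x(C(\kappa))$ for at most one $\kappa$. The largest of these projections contains only finitely many integer points. □

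Fix a nonexceptional $\kappa$, let $C=C(\kappa)$, and let $\Delta$ be its diameter. Note that $0\in C$. For $0<\gamma<1$ and $t>0$ consider the points
$$z(t,\gamma)=\big(t\theta,\ \sqrt t\,e_1,\ (2-\gamma)t\big).$$
Since $p>2$, we have $g(z(t,\gamma))=(\gamma-1)t+o(t)$. So $z(t,\gamma)\in C$ for small $t$. We show that any one disjunction spares these points once $\gamma$ is small, whereas for each $\gamma$ some disjunction removes them.

**Lemma 3.3.** *For every nonzero $\pi\in\mathbb Z^n$ there is $\gamma_\pi\in(0,1)$ with the following property. If $0<\gamma<\gamma_\pi$, then for all sufficiently small $t$ we have $z(t,\gamma)\in C^{\pi,\pi_0}$ for every $\pi_0\in\mathbb Z$.*

*Proof.* The vectors $\pi$ and $-\pi$ give the same disjunctions, so assume $q:=\langle\pi,\theta\rangle>0$. Write $\pi=q\theta+\eta f$, where $f\in\mathbb R^n$ is a unit vector orthogonal to $\theta$ and $\eta=\operatorname{dist}(\pi,\mathbb R\theta)>0$. Let $\sigma=q+\eta\ge\|\pi\|$ and
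$$b=\left(\frac{\theta+f}{\sigma},\ 0,\ \beta\right),\qquad\beta=\frac1\sigma+\frac{\eta}{\sigma^2}.$$
Then $\|b\|^2\le6/\sigma^2$. Using $6^{p/2}\le15$ and Lemma 3.1, we obtain
$$\kappa\|b\|^p\le\frac{\sigma^{-2-1/(n-1)}}{4n}\le\frac{\eta}{\sigma^2}.$$
Thus $g(b)\le0$. Also $q\beta=1-\eta^2/\sigma^2$. In summary,
$$b\in C,\qquad\langle\pi,b\rangle=1,\qquad 0<q\beta<1,\qquad\langle\theta,\ \theta-q\,x(b)\rangle\le1.\tag{12}$$

Put $\gamma_\pi=1-q\beta$ and let $\gamma<\gamma_\pi$. For small $t$ we have $\tau:=\langle\pi,z(t,\gamma)\rangle=qt\in(0,1)$, so only $\pi_0=0$ needs to be checked. The point
$$a=\frac{z(t,\gamma)-\tau b}{1-\tau}=\frac1{1-qt}\Big(t\big(\theta-q\,x(b)\big),\ \sqrt t\,e_1,\ (1+\gamma_\pi-\gamma)t\Big)$$
satisfies $\langle\pi,a\rangle=0$. By (12), the maximum in (11) equals $t+o(t)$ at $a$. Moreover $\|a\|^p=o(t)$. Hence $g(a)=(\gamma-\gamma_\pi)t+o(t)$, so $a\in C$ for small $t$. The lemma now follows from (1). □

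**Lemma 3.4.** *For every $\gamma\in(0,1)$ there is $\pi\in\mathbb Z^n$ such that $z(t,\gamma)\notin C^{\pi,0}$ for all sufficiently small $t$.*

*Proof.* Take $\pi=\mu\theta+\xi$ from Lemma 2.2, with $Q$ so large that $(1+2\Delta)\|\xi\|<\gamma$. For small $t$, the number $\tau:=\langle\pi,z(t,\gamma)\rangle$ satisfies $0<\tau\le2\mu t<1$. Define
$$\ell(x,v,w)=w-\langle\theta,x\rangle-2\sqrt t\,v_1+t,$$
so that $\ell(z(t,\gamma))=-\gamma t$. On $C$ we have $w\ge v_1^2\ge2\sqrt t\,v_1-t$ and $w\ge\langle\theta,x\rangle$. These give, respectively,
$$\ell(z)\ge-\langle\theta,z\rangle\qquad\text{and}\qquad\ell(z)\ge-2\Delta\sqrt t\qquad\text{for all }z\in C.\tag{13}$$

Suppose that $z(t,\gamma)=(1-\tau)a+\tau b$ as in (1). Since $\langle\pi,a\rangle=0$,
$$(1-\tau)\langle\theta,a\rangle=-\frac{\langle\xi,\ t\theta-\tau x(b)\rangle}{\mu}\le(1+2\Delta)\|\xi\|\,t.$$
Apply the first inequality of (13) to $a$ and the second to $b$. This yields
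$$\gamma t\le(1+2\Delta)\|\xi\|\,t+4\mu\Delta\,t^{3/2},$$
which is false for small $t$. □

*Proof of Theorem 1.5.* By Lemma 3.2 it remains to show that $SC_N(C)\ne SC(C)$ for every $N$. Choose $\gamma\in(0,1)$ smaller than each $\gamma_\pi$ with $0<\|\pi\|\le N$. For small $t$, Lemma 3.3 gives $z(t,\gamma)\in SC_N(C)$, and Lemma 3.4 gives $z(t,\gamma)\notin SC(C)$. □

## 4. Examples of Non-semialgebraic Split Closures

We give three more conic quadratic representable strictly convex bodies whose split closures are full-dimensional and not finitely defined. By Theorem 1.6, which is proved in the Appendix, none of these closures is semialgebraic. The first example has the least possible dimension, since finiteness holds when $n=1$ or $d=0$.

**Example 4.1 (A ball).** Let $C\subseteq\mathbb R^2\times\mathbb R$ be the ball of radius $2$ centered at $(1,\sqrt3,0)$. The points $(0,1)$, $(1,1)$ and $(1,2)$ are interior to the disc $x(C)$, so $SC(C)$ is full-dimensional. The origin lies on the boundary of this disc, with normal $(1,\sqrt3)$. By Corollary 1.7, $SC(C)$ is not finitely defined.

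A single full-dimensional ellipsoid with rational data cannot behave in this way. Its projection is a rational ellipsoid, which has rational normals at its integer boundary points, so part 2 of Theorem 1.4 applies. For intersections, rational data do not suffice.

**Example 4.2 (Three rational ellipsoids).** For $(x,y)\in\mathbb R^2\times\mathbb R^3$ let
$$f_{r,s}(x,y)=r(y_1^2-y_2)+s(y_2^2-2y_1)+2-y_1y_2+y_3^2+\frac{\|x\|^2}{100},$$
and let
$$C=\{(x,y):\ f_{1,1}(x,y)\le0,\quad f_{2,1}(x,y)\le x_1,\quad f_{1,1/2}(x,y)\le x_2\}.$$
Each constraint has $r>0$ and $rs>1/4$, so its quadratic part is positive definite.

At $y=(5/3,4/3,0)$, the three functions equal $\|x\|^2/100$ plus $-1/3$, $10/9$ and $4/9$, respectively. All constraints are therefore strict at this $y$ for $x=(2,1)$, $(2,2)$ and $(3,1)$. Hence $C$ is a strictly convex body, Slater's condition holds, and $SC(C)$ is full-dimensional.

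Let $\alpha=2^{1/3}$ and $z^*=(0,0,\alpha,\alpha^2,0)$. All three constraints are tight at $z^*$, so their gradients generate the normal cone there. The gradient of $f_{r,s}$ at $z^*$ has zero $x$-part, and its $y$-part is
$$(2\alpha r-2s-\alpha^2,\ -r+2\alpha^2s-\alpha,\ 0).$$
This is an affine function of $(r,s)$ that vanishes only at $(\alpha,\alpha^2/2)$. That pair is the convex combination of $(1,1)$, $(2,1)$ and $(1,1/2)$ with the unique, positive weights $\alpha^2-\alpha$, $\alpha-1$ and $2-\alpha^2$.

So the nonzero inner normals at $z^*$ with zero $y$-part are exactly the positive multiples of $(\alpha-1,\,2-\alpha^2)=(\alpha-1)(1,\alpha^2)$. Thus $0\in\operatorname{bd}(x(C))$, and the only supporting line there is irrational. The direction of the $y_3$-axis is orthogonal to all three gradients, so it lies in the tangent cone. Hence $z^*$ is an irrational tangency, and part 1 of Theorem 1.4 applies.

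The obstruction of Section 3 also occurs with rational data, if we use a larger exponent.

**Example 4.3 (Rational data and no irrational tangency).** For $n,d\ge2$ let
$$C=\{z=(x,v,w):\ \max\{\|x\|,\|v\|^2\}+\kappa\|z\|^6\le w\},\qquad\frac1{4096n^2}\le\kappa\le\frac1{2048n^2}.$$
The proof of Lemma 3.2 applies with $p=6$, and we fix a rational nonexceptional $\kappa$. Keep $\theta$ and $z(t,\gamma)$ from Section 3. Since $\|x\|\ge\langle\theta,x\rangle$, the proof of Lemma 3.4 is unchanged.

In Lemma 3.3, take instead
$$b=\left(\frac{\pi}{\|\pi\|^2},\,0,\,\beta\right),\qquad \beta=\frac{1+r/2}{\|\pi\|},\qquad r=\frac{\eta^2}{\|\pi\|^2}\in(0,1).$$
Lemma 3.1 gives $\eta\ge1/(4n\|\pi\|)$. Hence $\kappa\|b\|^6\le64\kappa/\|\pi\|^6\le r/(2\|\pi\|)$, and $b\in C$. Moreover $\langle\pi,b\rangle=1$, $q\beta=\sqrt{1-r}\,(1+r/2)<1$, and $\|\theta-q\,x(b)\|\le1$. These facts replace (12), and the rest of the proof is the same. So $SC(C)$ is not finitely defined.

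## 5. Observations and Open Questions

For almost every translate of a given body, the boundary of its projection contains no integer point. Consequently, if a strictly convex body satisfies (a), (b) or (c) of Theorem 1.4, then almost all of its translates have finitely defined split closures. We do not know whether this holds for every strictly convex body.

Full-dimensionality of the closure enters part 1 of Theorem 1.4 only through the error bound (3). It would be interesting to determine which bodies with an irrational tangency and a lower-dimensional split closure need infinitely many disjunctions.

## 6. Appendix A: Semialgebraic Split Closures

The idea behind Theorem 1.6 is that a curved piece of the boundary of the closure determines the disjunction that produced it. If the closure is semialgebraic, the normals recovered in this way form a semialgebraic subset of $\mathbb Z^n$, which must be finite.

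Let $C$ be a strictly convex body. Call a real pair $(\alpha,\beta)\in\mathbb R^n\times\mathbb R$ *two-sided* if $C$ meets both $\{\langle\alpha,\cdot\rangle\le\beta\}$ and $\{\langle\alpha,\cdot\rangle\ge\beta+1\}$.

**Lemma 6.1.** *Let $(\alpha,\beta)$ be two-sided, $E=C^{\alpha,\beta}$, and $z\in\operatorname{int}(C)\cap\operatorname{bd}(E)$. Exactly one line contains a nondegenerate segment of $E$ with $z$ in its relative interior. This line meets $\operatorname{bd}(C)$ in two points $a,b$, which satisfy $\langle\alpha,a\rangle=\beta$ and $\langle\alpha,b\rangle=\beta+1$.*

*Proof.* Let $\ell$ be a nonconstant affine function that is nonnegative on $E$ and zero at $z$. Points of $\operatorname{int}(C)$ outside the closed strip are interior to $E$, so $\beta\le\langle\alpha,z\rangle\le\beta+1$.

If $\langle\alpha,z\rangle=\beta$, then $E$ contains a half-ball centered at $z$, and $\ell$ must be a positive multiple of $\beta-\langle\alpha,\cdot\rangle$. This is impossible for a two-sided pair. The case $\langle\alpha,z\rangle=\beta+1$ is symmetric. So (1) applies and gives points $a,b$, necessarily with $\ell(a)=\ell(b)=0$.

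The function $\ell$ is not constant on $H=\{\langle\alpha,\cdot\rangle=\beta\}$, since otherwise it would vanish on two parallel hyperplanes. Its zeros in $C\cap H$ therefore form a convex subset of $\operatorname{bd}(C)$, which must be $\{a\}$. The same argument applies to $b$.

By (1), every zero of $\ell$ in $E$ that lies in the open strip is then on $[a,b]$. Finally, $\ell$ vanishes on every segment of $E$ having $z$ in its relative interior. □

*Proof of Theorem 1.6.* We use the Tarski–Seidenberg theorem: a set defined by a first-order formula from semialgebraic sets is semialgebraic [4]. It shows that each $C^{\pi,\pi_0}$ is semialgebraic, and hence so is a finitely defined closure.

Conversely, suppose that $S=SC(C)$ is semialgebraic. If $d=0$, Theorem 1.4 applies, so assume $n+d\ge3$. Say that a real pair $(\alpha,\beta)$ *matches $S$ on $U$* if $U\subseteq\operatorname{int}(C)$ is an open ball that meets $\operatorname{bd}(S)$ and $C^{\alpha,\beta}\cap U=S\cap U$.

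*Step 1: Every open set $V\subseteq\operatorname{int}(C)$ that meets $\operatorname{bd}(S)$ contains a ball on which an integer pair matches $S$.*

Shrink $V$ so that the depth is bounded away from zero on it. By Lemma 2.1, only finitely many of the sets $C^{\pi,\pi_0}$ defining $S$ fail to contain $V$. Their boundaries are closed and cover $V\cap\operatorname{bd}(S)$. So one of these boundaries, say $\operatorname{bd}(E)$, contains a nonempty relatively open subset $\Gamma$ of $V\cap\operatorname{bd}(S)$.

Fix $o\in\operatorname{int}(S)\subseteq\operatorname{int}(E)$. The open rays from $o$ through $\Gamma$ form an open set $W$. Each such ray leaves $S$ and $E$ at the same point, so $S\cap W=E\cap W$. Any open ball in $V\cap W$ centered on $\Gamma$ is as required.

*Step 2: The set $\Pi$ of all $\alpha\in\mathbb R^n$ such that some two-sided pair $(\alpha,\beta)$ matches $S$ on some ball is finite.*

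The set $\Pi$ is semialgebraic by Tarski–Seidenberg. A semialgebraic set has finitely many connected components [4], so it suffices to show that $\Pi\subseteq\mathbb Z^n$.

Let a two-sided pair $(\alpha,\beta)$ match $S$ on $U$. By Step 1 we may shrink $U$ so that an integer pair $(\pi,\pi_0)$ also matches $S$ on $U$. Let $\Gamma=U\cap\operatorname{bd}(S)$. No nonempty relatively open part of $\Gamma$ lies in a hyperplane. Indeed, such a flat part would have dimension $n+d-1\ge2$, contradicting the uniqueness of the line in Lemma 6.1. In particular $(\pi,\pi_0)$ is two-sided, since otherwise $C^{\pi,\pi_0}$ would be the intersection of $C$ with a halfspace.

At each $z\in\Gamma$, Lemma 6.1 gives the same line for both pairs, and hence the same unordered pair of points $\{a,b\}$. Therefore
$$\langle\alpha,z\rangle-\beta=\langle\pi,z\rangle-\pi_0\qquad\text{or}\qquad\langle\alpha,z\rangle-\beta=\pi_0+1-\langle\pi,z\rangle.$$
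If $\alpha\ne\pm\pi$, these equations define two hyperplanes that cover $\Gamma$. One of them would contain a nonempty relatively open part of $\Gamma$, which we have excluded. So $\alpha=\pm\pi\in\mathbb Z^n$.

*Step 3: $S=SC_N(C)$ for some $N$.*

The projection $P=x(C)$ is a strictly convex body. By [7], its Chvátal–Gomory closure
$$T=\bigcap_{\pi\in\mathbb Z^n}\Big\{x:\ \langle\pi,x\rangle\le\big\lfloor\max_{x'\in P}\langle\pi,x'\rangle\big\rfloor\Big\}$$
is defined by finitely many of these inequalities. Each is implied by a split disjunction with the same $\pi$. So we can choose $N$ such that $SC_N(C)\subseteq T\times\mathbb R^d$ and $\|\pi\|\le N$ for all $\pi\in\Pi$.

An integer pair that is not two-sided satisfies $C^{\pi,\pi_0}\supseteq C\cap(T\times\mathbb R^d)$. Hence $SC_N(C)\subseteq C^{\pi,\pi_0}$ for every integer pair that matches $S$ on some ball, whether or not it is two-sided.

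Suppose that $SC_N(C)\ne S$. A segment from an interior point of $S$ to a point of $SC_N(C)\setminus S$ shows that $V=\operatorname{int}(SC_N(C))$ meets $\operatorname{bd}(S)$. By Step 1, some integer pair matches $S$ on a ball $U\subseteq V$. Then $S\cap U=C^{\pi,\pi_0}\cap U=U$. This is impossible, because the open ball $U$ meets $\operatorname{bd}(S)$. □
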